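# Revenue Maximization in Incentivized Social Advertising without Budget Overshoot

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incentivized social advertising model of Aslay, Bonchi, Lakshmanan and Lu, one budget pays for both seed incentives and expected engagements. Expected engagements are #P-hard to compute, so the host cannot check the constraint it must obey. We ask how much of the optimum it can secure in polynomial time without exceeding any budget. Throughout, every single seed is assumed affordable.

We show that no constant ratio above 1/2 is possible unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$. For any number of advertisers, we reach $1/2-\varepsilon$ with high probability in three settings:

1. for the total amount billed, with no further restriction;
2. for the host's revenue, against allocations with a bounded number of seeds per advertiser;
3. for the host's revenue, against the revenue minus the incentives of any feasible allocation.

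For revenue on unrestricted instances we obtain $1-\frac{3}{2e}-\varepsilon\approx0.448-\varepsilon$, and leave the gap to 1/2 open.

## 1. Introduction

A social network that sells viral campaigns must decide which users to pay as initial endorsers of each ad. Aslay et al. [1] formalize this decision as a revenue maximization problem. Each advertiser pays for the incentives of its seeds and for the expected engagements they generate, and the sum must fit in its budget. Each user endorses at most one ad.

**Budgets that cannot be checked.** In classical influence maximization, the spread appears only in the objective, so a small sampling error causes a small loss. Here it also appears in the constraint.

The scalable algorithms of [1] respond by reducing the budgets. Their analysis then compares against the optimal allocation as though it met the reduced budgets, which it need not. Han et al. [2] instead allow budgets to be exceeded by a factor $1+\varrho$. Their ratio is about $1/3$ for one advertiser and about $1/(h+6)$ for $h\ge4$ advertisers. This leaves a basic question:

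> What fraction of the true optimum can a host guarantee if it is given only the network and may not exceed any budget?

**The role of competition.** The obstacle is a pair of seeds whose joint payment is extremely close to the budget. A host that cannot decide whether the pair fits must give up one of them.

An obvious remedy is to allow overshoot and then trim each seed set, losing up to half of its value. This multiplies two losses. Even without incentives, trimming the $(1-1/e)$-approximate allocation of [3] guarantees only about $0.316$. We show that in several settings the losses need not multiply: one factor of two pays for both the uncheckable budgets and the competition for seeds.

**Contributions and roadmap.** All results assume that single seeds are affordable (Section 2). All algorithms allow any number of advertisers.

- Beating 1/2 is #P-hard, even for one advertiser with the linear or constant incentives of [1] (Section 3).
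- A cost-agnostic local search attains $1/2-\varepsilon$ against allocations with at most $k$ seeds per advertiser, for every fixed $k$ (Section 3.1).
- A cost-sensitive local search earns at least $(1/2-\varepsilon)(\text{revenue}-\text{incentives})$ of every feasible allocation. As a consequence, the approximation threshold for the total amount billed is exactly 1/2 (Section 3.2).
- A rounding algorithm attains $1-\frac3{2e}-\varepsilon$ for revenue, with arbitrary incentives and seed set sizes (Section 4).

Section 5 covers related work and Section 6 concludes.

## 2. Problem Statement

**Business and propagation model.** The host owns a directed graph on a set $V$ of $n$ users and serves $h$ advertisers. Ad $i$ spreads by an independent cascade with its own arc probabilities, as in the topic-aware model of [1]. Let $\sigma_i(S)$ be the expected number of users reached from $S$, seeds included.

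Advertiser $i$ has a cost per engagement $cpe(i)>0$, incentives $c_i(u)\ge0$ and a budget $B_i$. All inputs are rational. The revenue and the payment are
$$\pi_i(S)=cpe(i)\,\sigma_i(S),\qquad \rho_i(S)=\pi_i(S)+c_i(S),\qquad\text{where } c_i(S)=\sum_{u\in S}c_i(u).$$

**Problem 1** (Revenue-Maximization [1])**.** Find pairwise disjoint sets $S_1,\dots,S_h$ that maximize $\sum_i\pi_i(S_i)$ subject to $\rho_i(S_i)\le B_i$ for all $i$.

We call such allocations *feasible* and write OPT for the optimal revenue. The *billing* variant maximizes $\sum_i\rho_i(S_i)$ under the same constraints.

**Assumption 1.** $\rho_i(\{u\})\le B_i$ for all $u$ and $i$.

This condition is also used in [1], in the discussion of its cost-sensitive bound. We assume it throughout.

**Estimates.** A reverse-reachable (RR) set [4] consists of the users who reach a uniformly random target in a random realization of the arcs. It meets $S$ with probability $\sigma_i(S)/n$.

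**Lemma 1.** *Let $\delta,\eta\in(0,1)$. For each advertiser, draw $\lceil27n\delta^{-2}\ln(4hn/\eta)\rceil$ RR-sets. Let $f_i(S)$ be the fraction of them that meet $S$, multiplied by $n\cdot cpe(i)/(1-\delta/3)$. With probability at least $1-\eta$,*
$$\pi_i(S)\le f_i(S)\le(1+\delta)\pi_i(S)\quad\text{for all } i \text{ and } S.\tag{1}$$

*Proof.* Since $\sigma_i(S)\ge|S|$, the Chernoff bound shows that the fraction has relative error above $\delta/3$ with probability at most $2(\eta/4hn)^{|S|}$. There are at most $n^s$ sets of size $s$, so the sum over all $i$ and nonempty $S$ is at most $\eta$. Finally, $(1+\delta/3)/(1-\delta/3)\le1+\delta$. ∎

We condition on (1) from now on. Each $f_i$ is monotone, submodular and exactly computable. We write $f(T\mid S)=f(S\cup T)-f(S)$ and $S+u=S\cup\{u\}$.

**Definition 1** (Safe set)**.** A set $S$ is *safe* for $i$ if $|S|\le1$ or $f_i(S)+c_i(S)\le B_i$.

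Safe sets meet the true budget, and their subsets are safe. Our algorithms output only safe sets.

**Definition 2** (Benchmark)**.** A *benchmark* consists of disjoint sets $O_i$ and numbers $v_i\ge0$ with $v_i\le\pi_i(O_i)$ and $v_i+c_i(O_i)\le B_i$.

Every feasible allocation gives a benchmark with $v_i=\pi_i(O_i)$. Benchmarks also describe a stronger host, who may overshoot and leave the excess engagements unbilled. Our proofs use only
$$v_i\le f_i(O_i),\qquad v_i+c_i(O_i)\le B_i.\tag{2}$$

## 3. Hardness and Approximation

**Hardness.** Linear incentives reveal every singleton spread as part of the input. We therefore need a network in which all singleton spreads are easy to compute, while the spread of a pair is hard.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least 2/3, a feasible allocation of revenue at least $(1/2+\varepsilon)\mathrm{OPT}$. This holds for $h=1$, even when OPT is taken over sets of at most two seeds, under either incentive model:*

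*(a) $c(u)=\alpha\,\sigma(\{u\})$, for any fixed rational $\alpha\ge0$;*

*(b) all incentives are equal and at least $B/3$.*

*Proof.* Counting the vertex covers of a bipartite graph is #P-complete [5]. Take such a graph with sides $X_1,X_2$, with $\nu$ vertices and $m\ge1$ edges. Put $\kappa=\nu+m+1$, $M=\lceil\kappa/\varepsilon\rceil$ and $r=2^{-(\nu+1)}$. Build the following network.

- For $j=1,2$, there is a directed cycle $A_j$ of $M$ users with arc probabilities 1. One user $a_j\in A_j$ has an arc of probability 1/2 to each $x\in X_j$.
- Each edge $e$ has a user $y_e$, who receives arcs of probability 1 from both endpoints of $e$.
- Each $y_e$ has an arc of probability $1-r$ to a final user $w$.

Exactly $\kappa$ users lie outside the cycles. Let $d_x$ be the degree of $x$ in the bipartite graph. The singleton spreads of $w$, $y_e$ and $x$ are $1$, $2-r$ and $2+d_x-r^{d_x}$. Each edge has exactly one endpoint in $X_j$, so every user of $A_j$ has spread
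$$M+\frac{|X_j|}2+\frac m2+1-\prod_{x\in X_j}\frac{1+r^{d_x}}2 .$$
Thus the incentives in (a) are computable in polynomial time. For (b), set every incentive to $2M+\kappa$.

Let $n_\ell$ count the subsets of $X_1\cup X_2$ that touch exactly $\ell$ edges. Then
$$\sigma^*:=\sigma(\{a_1,a_2\})=2M+\frac\nu2+\frac{3m}4+1-2^{-\nu}\sum_{\ell=0}^m n_\ell\, r^\ell .$$
Since $n_\ell<1/r$, the $n_\ell$ are the digits of the last sum in base $1/r$. Hence $\sigma^*$ determines $n_m$, the number of vertex covers.

For $\tau\in[2M,2M+\kappa]$, set $cpe=1$ and $B=\tau+c(a_1)+c(a_2)$. Every singleton spread is at most $M+\kappa\le2M$, and no incentive exceeds $c(a_1)+c(a_2)$. So Assumption 1 holds. In (b), every incentive is at least $B/3$.

If $\sigma^*>\tau$, no feasible set meets both cycles. If $\sigma^*\le\tau$, the pair $\{a_1,a_2\}$ is feasible, so a successful run earns at least $M+2\varepsilon M>M+\kappa$. Its output must then meet both cycles.

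A majority vote over repeated runs therefore decides whether $\sigma^*\le\tau$. The number $\sigma^*$ is a multiple of $r^{m+1}$ in $[2M,2M+\kappa]$, so binary search finds it with polynomially many queries. ∎

Taking $\alpha=0$ gives the same hardness for billing. The reduction also applies to algorithms with an NP oracle. Beating 1/2 with one would collapse the polynomial hierarchy, which lies in $\mathrm{P}^{\#\mathrm{P}}$ [6].

Assumption 1 cannot simply be dropped. Take $\alpha=0$ and join $a_1,a_2$ in both directions with probability 1. The optimum is then at least $2M$ if $\sigma^*\le\tau$, and at most $\kappa$ otherwise. For large $M$, this rules out every constant ratio.

**Approximation analysis.** Our two local searches share a framework. They maintain disjoint safe sets $S_i$, and use submodular potentials $g_i$ with $g_i(\emptyset)=0$. Write
$$F=\sum_if_i(S_i),\qquad G=\sum_ig_i(S_i).$$

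A *move* proposes a safe set $N_i$ to each advertiser in some set $I$. The sets of newcomers $N_i\setminus S_i$ must be pairwise disjoint. For $j\notin I$, put $N_j=S_j$. Each advertiser then receives its proposed set, minus the newcomers of the other advertisers. The resulting sets are disjoint and safe. The *gain* of the move is the change in $G$.

Fix an integer $q\ge2$. The search starts with empty sets. It applies an allowed move of largest gain as long as that gain exceeds $G/(q(n+h))$.

Assigning one user to one advertiser is an allowed first move in both searches. By submodularity, $G$ never exceeds $n$ times its value after the first move. So the search stops after $O(q(n+h)\log 2n)$ moves. When it stops,
$$\text{any } n+h \text{ or fewer allowed moves have total gain at most } G/q.\tag{3}$$

We need two elementary lemmas. The *share* of a user in an ordered set is its marginal value given its predecessors.

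**Lemma 2.** *Let $g$ be submodular with $g(\emptyset)=0$, and let $\mu$ denote the shares in an ordered set $S$. Then $\mu(S)=g(S)$. If $N\cap S$ is a prefix of $S$ and $D\subseteq N\cap S$, then $g(N\setminus D)\ge g(N)-\mu(D)$.*

*Proof.* The first claim telescopes. For the second, delete the users of $D$ from last to first. When $u$ is deleted, all its predecessors are present, so the loss is at most $\mu(u)$. ∎

**Lemma 3.** *Consider a digraph with in-degrees at most 1, out-degrees at most $k$, and nonnegative arc weights. One can delete arcs carrying at most a $2/q$ fraction of the weight so that every remaining weak component has at most $q^2k^q$ nodes. If $k=1$, at most $q$ nodes suffice.*

*Proof.* Each component is an out-tree, or a directed cycle with out-trees attached. Delete the lightest arc of every cycle longer than $q$. This removes at most a $1/q$ fraction of the weight.

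Define depth as the distance from the root or from the surviving cycle. Group the non-cycle arcs by the depth of their head modulo $q$, and delete the lightest of the $q$ groups. Each remaining component has at most $q$ levels and at most $q$ nodes on its top level. For $k=1$, it is a path or a cycle with at most $q$ nodes. ∎

### 3.1 Cost-Agnostic Local Search

The *anchor* $a_i$ of a nonempty set $S_i$ is a member with the largest singleton value. CA-Local counts the anchor a second time:
$$g_i(S)=f_i(S)+\max_{u\in S}f_i(\{u\}),$$
where the maximum over the empty set is 0. It allows every move with $|I|\le q^2k^q$ and $|N_i|\le k$ for $i\in I$.

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon\in(0,1/2)$, and take $q=\lceil3/\varepsilon\rceil$ and $\delta=\varepsilon$. CA-Local runs in polynomial time. With probability at least $1-\eta$, its output is feasible and satisfies*
$$\sum_i\pi_i(S_i)\ge\Big(\frac12-\varepsilon\Big)\sum_iv_i$$
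*for every benchmark with all $|O_i|\le k$.*

*Proof.* There are polynomially many allowed moves, which gives the running time. Consider the final allocation.

*Targets.* Let $N_i$ be a maximal safe subset of $O_i$ containing a member of $O_i$ of largest singleton value. If $O_i$ is empty, put $N_i=\emptyset$. We claim that $g_i(N_i)\ge v_i$.

This is immediate if $N_i=O_i$. Otherwise, take $o\in O_i\setminus N_i$. The set $N_i+o$ is unsafe, so
$$g_i(N_i)\ge f_i(N_i)+f_i(\{o\})\ge f_i(N_i+o)>B_i-c_i(O_i)\ge v_i.$$

*Moves.* Draw an arc $i\to j$ of weight $g_j(S_j)$ whenever $j\ne i$ and $a_j\in N_i$. The $N_i$ are disjoint, so in-degrees are at most 1 and the total weight is at most $G$. Out-degrees are at most $k$.

Apply Lemma 3. Each remaining component $I$ defines an allowed move, in which every $i\in I$ receives exactly $N_i$. There are at most $h$ such moves.

*Accounting.* Order each $S_j$ with its anchor first, and take shares with respect to $f_j$. Consider an advertiser $j$ outside a moving component.

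- If $j$ loses its anchor, the arc into $j$ was deleted. The loss is at most the weight of that arc.
- Otherwise, its anchor term is unchanged. By Lemma 2, the loss is at most the total share of the users taken.

Each user is taken in at most one of our moves. Let $A$ be the sum of the anchors' singleton values. Then $G=F+A$, and the non-anchor shares sum to $F-A$. The total gain is therefore at least
$$\sum_iv_i-(F+A)-(F-A)-\frac{2G}q .$$
Using (3) and $G\le2F$, we get $\sum_iv_i\le(2+6/q)F\le2(1+\varepsilon)F$. The theorem follows from (1) and $(1+\varepsilon)^{-2}\ge1-2\varepsilon$. ∎

**Discussion.** The extra copy of the anchor pays for the part of $O_i$ that cannot be certified. It costs nothing in the accounting, because an advertiser normally loses its anchor only in the move that replaces its whole set.

Suppose every incentive of each advertiser $i$ is at least $B_i/k$. Then every feasible seed set has at most $k$ users. By Theorems 1(b) and 2, the approximation threshold on this class is exactly 1/2 for each fixed $k\ge3$.

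### 3.2 Cost-Sensitive Local Search

CS-Local handles seed sets of any size. Its potential is
$$g_i(S)=f_i(S)-c_i(S).$$
Fix an order of $V$. A move is allowed if $|I|\le q$ and each $N_i$, $i\in I$, consists of a prefix of $S_i$ and one user outside $S_i$. After each move, the algorithm repeatedly deletes any seed whose deletion increases $G$.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$, and take $q=\lceil3/\varepsilon\rceil$ and $\delta=\varepsilon$. CS-Local runs in polynomial time. With probability at least $1-\eta$, its output is feasible and satisfies, for every benchmark,*
$$\sum_i\pi_i(S_i)\ge\Big(\frac12-\varepsilon\Big)\sum_i\big(v_i-c_i(O_i)\big).$$

*Proof.* There are $(2nh)^{O(q)}$ allowed moves. Consider the final allocation, and let $\mu$ denote shares with respect to the $g_i$. By submodularity and the deletion rule, all shares are nonnegative. Put
$$\Delta_i=v_i-c_i(O_i)-2f_i(S_i).$$
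Call $i$ *blocked* if $S_i+o$ is unsafe for some $o\in O_i\setminus S_i$, and *free* otherwise. We assign *steps* to the advertisers, each proposing one set.

*Free advertisers.* A free advertiser has one step for each $o\in O_i\setminus S_i$, proposing $S_i+o$. Submodularity and (2) give
$$\sum_{o\in O_i\setminus S_i}g_i(o\mid S_i)-\mu(S_i)\ \ge\ f_i(O_i)-f_i(S_i)-c_i(O_i)-g_i(S_i)\ \ge\ \Delta_i.\tag{4}$$

*Blocked advertisers.* Choose $o_i\in O_i\setminus S_i$ with $S_i+o_i$ unsafe. Let $P_i$ be the longest prefix of $S_i$ for which $P_i+o_i$ is safe. It exists because singletons are safe, and it is a proper prefix. Call the next user $u_i$ of $S_i$ the *pivot*. The advertiser has a single step, proposing $P_i+o_i$.

The set $T=P_i+u_i+o_i$ is unsafe, so $f_i(T)+c_i(T)>v_i+c_i(O_i)$. Also $c_i(T)\le c_i(S_i)+c_i(O_i)$. Subtracting twice the second inequality from the first gives
$$g_i(T)>v_i-c_i(O_i)-2c_i(S_i).$$
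By submodularity, $g_i(P_i+o_i)+\mu(u_i)\ge g_i(T)$. Hence
$$\big[g_i(P_i+o_i)-g_i(S_i)\big]-\mu(S_i\setminus\{u_i\})\ \ge\ g_i(T)-2g_i(S_i)\ \ge\ \Delta_i.\tag{5}$$
Thus a blocked advertiser can pay for every share except that of its pivot.

*Moves.* Draw an arc of weight $\mu(u_j)$ from a step to the step of a blocked advertiser $j$ if the first step's newcomer is $u_j$. Distinct steps have distinct newcomers. So there are at most $n$ steps, and all in-degrees and out-degrees are at most 1. The total weight is at most $G$.

Apply Lemma 3 with $k=1$. Steps of free advertisers have in-degree 0, so each component contains at most one of them. Its steps therefore belong to distinct advertisers and form an allowed move.

*Accounting.* In each move, first replace the sets by the proposals, and then remove the newcomers from their old holders. By Lemma 2, the removals cost at most the shares of the users removed. Each user is removed in at most one move.

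A pivot $u_j$ is charged only if the arc into $j$'s step was deleted. Otherwise $j$ belongs to the move that takes $u_j$, and its proposal already omits that user.

Summing (4) and (5), the total gain is at least $\sum_i\Delta_i-2G/q$. By (3) and $G\le F$,
$$\sum_i\big(v_i-c_i(O_i)\big)\le(2+3/q)F.$$
Now apply (1) as in Theorem 2. ∎

**Corollary 1.** *For every fixed $\varepsilon>0$, billing has a randomized polynomial-time $(1/2-\varepsilon)$-approximation that meets all budgets with high probability. No constant above 1/2 is possible unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.*

*Proof.* Run CS-Local with $f_i+c_i$ in place of $f_i$, and with zero incentives. The safe sets are unchanged, and $\rho_i\le f_i+c_i\le(1+\delta)\rho_i$. Every feasible allocation satisfies (2) with $v_i=\rho_i(O_i)$. Hardness is Theorem 1(a) with $\alpha=0$. ∎

**Discussion.** If some optimal allocation pays at most $\vartheta\cdot\mathrm{OPT}$ in incentives, Theorem 3 gives the revenue ratio $(1/2-\varepsilon)(1-\vartheta)$. The algorithm need not know $\vartheta$. The ratio approaches the limit of Theorem 1 as $\vartheta\to0$.

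## 4. Algorithm for Unrestricted Instances

Theorems 2 and 3 say little when the optimum spends heavily on many seeds. We now give an algorithm without that limitation. It first shares each user between at most two advertisers, and then gives each advertiser half of its users.

**Theorem 4.** *Let $\psi=1-\frac3{2e}>0.448$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns, with probability at least $1-2\eta$, a feasible allocation of revenue at least $(\psi-\varepsilon)\sum_iv_i$ for every benchmark. In particular, its revenue is at least $(\psi-\varepsilon)\mathrm{OPT}$.*

We prove the ratio $\psi-O(\varepsilon)$, which suffices after rescaling. Assume that $1/\varepsilon\ge10$ is an integer, and put $t=\varepsilon^{-4}$ and $\delta=\varepsilon$. We drop the index $i$ when discussing one advertiser.

### 4.1 A Linear Relaxation

Write $f(S)=\omega\cdot\#\{R:R\cap S\ne\emptyset\}$, where $R$ ranges over the sampled RR-sets. For $x\in[0,1]^V$, put $x(R)=\sum_{u\in R}x_u$ and
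$$\mathrm{cov}_K(x)=\omega\sum_{R:\,R\cap K=\emptyset}\min\{1,x(R)\}.$$

**Definition 3** (Plan)**.** A *plan* is a triple $(K,x,z)$ of one of two kinds.

- In a *closed* plan, $|K|\le t$, every proper subset of $K$ is safe, $x=0$ and $z=0$.
- In an *open* plan, $K$ is safe and $|K|=t$. Put $D=B-f(K)-c(K)$. The vector $x$ is supported on users $u\notin K$ with $f(u\mid K)\le f(K)/t$ and $c(u)\le\varepsilon^3D$. Moreover,
$$0\le z\le\mathrm{cov}_K(x),\qquad z+\sum_uc(u)x_u\le(1-\varepsilon)D.$$

The *value* of a plan is $\mathrm{val}=f(K)+z$. Its *load* $\ell_u$ is 1 for $u\in K$ and $x_u$ otherwise.

The relaxation chooses a distribution over plans for each advertiser. It maximizes the total expected value, subject to a total expected load of at most 1 on every user. Let LP denote its optimum.

For fixed $K$, the admissible pairs $(x,z)$ form a polytope, described with one auxiliary variable per RR-set. Open plans with the same $K$ can therefore be averaged into one. Scaling each polytope by the probability of its plan gives a linear program of polynomial size.

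**Lemma 4.** $\mathrm{LP}\ge(1-2\varepsilon)\sum_iv_i$ *for every benchmark.*

*Proof.* For each advertiser, we find a plan supported on $O$. Order $O$ greedily by marginal value, and let $K$ consist of the first $\min\{t,|O|\}$ users.

If $f(K)\ge v$, take a minimal subset of $K$ with value at least $v$. Its proper subsets are safe by (2), so it gives a closed plan.

Otherwise, $|K|=t$, the set $K$ is safe, and $D\ge v-f(K)+c(O\setminus K)$. Every user of $O\setminus K$ has marginal value at most $f(K)/t\le\varepsilon^4v$. At most $\varepsilon^{-3}$ of them have incentive above $\varepsilon^3D$. The others form a set $O'$ with $f(O'\mid K)\ge v-f(K)-\varepsilon v$. Take
$$x=(1-\varepsilon)\mathbf 1_{O'},\qquad z=(1-\varepsilon)\min\{f(O'\mid K),\,v-f(K)\}.$$
This is an open plan of value at least $(1-\varepsilon)^2v$. ∎

### 4.2 Rounding

For a plan, let $\lambda=z/\mathrm{cov}_K(x)\le1$, with $\lambda=0$ if $z=0$. Define
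$$\phi(S)=f(S\cap K)+\min\{z,\ \lambda f(S\mid K)\}.$$
Let $\bar\phi(Q)$ be the expectation of $\phi$ on a uniformly random subset of $Q$. Both functions are monotone and submodular. The algorithm has four stages.

1. **Request.** Each advertiser independently draws a plan. Each user with $\ell_u>0$ receives an independent stamp $s_u$, uniform on $[0,1/(2\ell_u)]$. The advertiser requests $Q=\{u:s_u\le1\}$. The *weight* $w(u)$ of a request is its share with respect to $\bar\phi$, with $Q$ in stamp order.

2. **Share.** Each user accepts its two heaviest requests, or all of them if it has fewer. Let $Q'\subseteq Q$ be the advertiser's accepted requests.

3. **Halve.** In the bipartite graph of accepted requests, repeatedly remove a simple cycle or, if there is none, a maximal path. On each, select the odd or the even edges by an independent fair coin. Let $S$ be the advertiser's selected users.

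4. **Repair.** For an open plan, let $T=S\setminus K$. If $c(T)>D-z$, discard $T$. Otherwise, delete users from $T$ one at a time until $f(T\mid K)\le z$.

Stage 3 groups the edges at each vertex into pairs, with at most one edge left over. Exactly one edge of each pair is selected, and different groups at a vertex use independent coins. In particular, each user goes to at most one advertiser.

For a closed plan, $|S|\le\lceil|K|/2\rceil$, so $S$ is safe. For an open plan, the repair makes $K\cup T$ safe. Thus the output is always feasible under (1).

To measure the effect of competition, define
$$d(s)=(1+2s)e^{-2s},\qquad \Psi(s)=\int_0^sd=1-(1+s)e^{-2s}.$$
The function $d$ decreases from $d(0)=1$. Also $\Psi(1/2)=\psi$ and $\Psi(1)>0.729$.

**Lemma 5.** *The expected total weight of accepted requests is at least $\sum_i\mathbb E\sum_{u\in Q_i}w_i(u)\,d(s_{i,u})$.*

*Proof.* Fix a user and a threshold $b>0$. Let $N$ count the user's requests of weight above $b$, and put $a=\mathbb EN$. The user accepts $\min\{2,N\}$ of them.

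The count $N$ is a sum of independent indicators. Replacing one by a Poisson variable of the same mean cannot increase the expectation of a concave function. Indeed, a concave $\chi$ satisfies $\chi(j)\le\chi(0)+j(\chi(1)-\chi(0))$ for all integers $j\ge0$. Replacing all the indicators gives
$$\mathbb E\min\{2,N\}\ge2-(2+a)e^{-a}=2\Psi(a/2).$$

The stamps of these requests define a measure of mass $a$. By the load constraint, its density is at most 2. Since $d$ decreases, its integral against this measure is at most $2\Psi(a/2)$. Integrate over $b$ and sum over users. ∎

**Lemma 6.** *Given the plan, $\mathbb E\sum_{u\in Q}w(u)\,d(s_u)\ge(\psi-\varepsilon^2)\,\mathrm{val}$.*

*Proof.* For a function $H$ on $[0,1]$, put
$$\langle H\rangle=d(1)H(1)+\int_0^1|d'(s)|\,H(s)\,ds.$$
This is an average under a probability measure. Integration by parts gives
$$\langle\min\{s,\tfrac12\}\rangle=\psi,\qquad\langle s\rangle=\Psi(1),\qquad\langle1-e^{-s}\rangle=\frac{5-11e^{-3}}9>0.49.$$

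Let $W_s$ contain each $u$ independently with probability $\min\{\ell_us,1/2\}$. The weights with stamp at most $s$ sum to $\bar\phi(\{u:s_u\le s\})$, whose expectation is $\mathbb E\phi(W_s)$. So the quantity in the lemma equals $\langle\mathbb E\phi(W_s)\rangle$.

By Lemma 2, $\mathbb Ef(W_s\cap K)\ge\min\{s,1/2\}f(K)$. The first term of $\phi$ thus contributes at least $\psi f(K)$.

For the second term, fix an RR-set $R$ disjoint from $K$. Put $y=\min\{1,x(R)\}$ and $H(s)=\Pr[W_s\cap R\ne\emptyset]$. Clearly $H(s)\le y$. We claim that $\langle H\rangle\ge\psi y$. To prove this, we may decrease coordinates until $x(R)=y$.

If all coordinates in $R$ are at most 1/2, then $H(s)\ge1-e^{-ys}\ge y(1-e^{-s})$, and the claim follows.

Otherwise, exactly one coordinate has a value $\beta>1/2$, and the others sum to $r=y-\beta\le1-\beta$. Using the concavity of $\min\{\beta s,1/2\}$ in $\beta$,
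$$H(s)\ge\min\{\beta s,\tfrac12\}+\tfrac12(1-e^{-rs})\ge(2\beta-1)\min\{s,\tfrac12\}+(1-\beta)s+\tfrac r2(1-e^{-s}).$$
Hence
$$\langle H\rangle\ge\beta\psi+(1-\beta)(\Psi(1)-\psi)+0.24r\ge\beta\psi+0.52r\ge\psi y.$$

Put $X_s=\lambda f(W_s\mid K)$. Summing over RR-sets gives $\mathbb EX_s\le z$ and $\langle\mathbb EX_s\rangle\ge\psi z$.

It remains to account for the cap $z$. By the Efron–Stein inequality [7], $\operatorname{Var}X_s$ is at most the expected sum of the squared decreases caused by deleting one user from $W_s$. Each decrease is at most $f(K)/t$, and by submodularity they sum to at most $X_s$. Thus $\operatorname{Var}X_s\le zf(K)/t\le\varepsilon^4\mathrm{val}^2$. Since $\mathbb EX_s\le z$,
$$\mathbb E\min\{z,X_s\}\ge\mathbb EX_s-\mathbb E|X_s-\mathbb EX_s|\ge\mathbb EX_s-\varepsilon^2\mathrm{val}.$$
Averaging over $s$ completes the proof. ∎

**Lemma 7.** *Given its plan, an advertiser's final set has expected $f$-value at least $\mathbb E\sum_{u\in Q'}w(u)-2\varepsilon\,\mathrm{val}$.*

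*Proof.* By submodularity, selecting exactly one of two users at random is at least as good as selecting each independently with probability 1/2. Apply this to the pairs of Stage 3 in turn, and then use Lemma 2. Given all plans and stamps,
$$\mathbb E\phi(S)\ge\bar\phi(Q')\ge\sum_{u\in Q'}w(u).$$
This settles closed plans.

For an open plan, the final value is at least $f(S\cap K)+f(T\mid K)$, with $T$ taken after the repair. This is at least $\phi(S)-z$ if $T$ was discarded, and at least $\phi(S)-f(K)/t$ otherwise. It suffices to show that $T$ is discarded with probability at most $\varepsilon$. If $D=0$, it never is.

Suppose $D>0$. Before the repair, put
$$\xi=c(T)-\tfrac12c(Q'\setminus K),\qquad Z=\tfrac12c(Q\setminus K)+\xi\ \ge\ c(T).$$
Given all plans and stamps, $\xi$ has mean 0 and variance at most $\frac14\sum_{u\in Q\setminus K}c(u)^2$. Each $u\notin K$ enters $Q$ independently, with probability at most $2x_u$. Therefore
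$$\mathbb EZ\le\sum_uc(u)x_u\le D-z-\varepsilon D,\qquad\operatorname{Var}Z\le\sum_uc(u)^2x_u\le\varepsilon^3D^2.$$
Chebyshev's inequality gives $\Pr[Z>D-z]\le\varepsilon$. ∎

*Proof of Theorem 4.* By Lemmas 5–7, the total $f$-value of the output has expectation at least $(\psi-3\varepsilon)\mathrm{LP}$. It never exceeds $n\cdot\mathrm{LP}$, because every singleton gives a closed plan. So it reaches $(\psi-4\varepsilon)\mathrm{LP}$ with probability at least $\varepsilon/n$.

Repeat the rounding $\lceil(n/\varepsilon)\ln(1/\eta)\rceil$ times and keep the output of largest total $f$-value. Lemmas 1 and 4 finish the proof. ∎

## 5. Related Work

**Incentivized social advertising.** Aslay et al. [1] introduced Problem 1 and gave greedy guarantees that depend on the ranks and curvatures of the instance. The closest later work is Han et al. [2]. With an exact spread oracle, they obtain $1/3$ for $h=1$, nearly $1/(2h+2)$ for $h\in\{2,3\}$, and nearly $1/(h+6)$ for $h\ge4$.

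With sampling, they obtain essentially the same ratios under relaxed budgets. They note that overshoot can be avoided by scaling the budgets down, but the guarantee then refers to the smaller budgets. Theorem 4 improves their ratio for every $h$, with neither an oracle nor overshoot. Their algorithms are much faster than ours.

**Other treatments of budgets.** Lakhotia and Kempe [3] cap each advertiser's payment and leave excess exposure unbilled, without seed incentives. They obtain $1-1/e$, and $1/(2+\varepsilon)$ when seed set sizes are constrained. Klimm and Knaack [8] study random-order submodular allocation under additive budgets, which can be checked exactly. Chen et al. [9] proved that computing the spread is #P-hard. Theorem 1 turns this kind of counting hardness into an approximation barrier.

**Techniques.** Cutting alternating paths into short moves follows Lee, Sviridenko and Vondrák [10] and Feldman et al. [11]. Guiding submodular local search by an auxiliary potential is familiar from Filmus and Ward [12]. Section 4 builds on partial enumeration [13], on resolving conflicts through additive shares [14], and on dependent rounding along cycles and paths [15].

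To our knowledge, the anchor accounting in Theorem 2 and the pivot inequality (5) are new. They are what lets one factor of two cover both sources of loss.

## 6. Conclusions

When single seeds are affordable, a host that must respect its budgets exactly faces a barrier at one half, caused by the hardness of counting. We matched this barrier, up to $\varepsilon$ and for any number of advertisers, for billing and for revenue with bounded seed sets or vanishing total incentives.

We did not determine the threshold for revenue on unrestricted instances. Unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$, it lies between $1-\frac3{2e}$ and $\frac12$. Our running times are polynomials of large degree, and we make no claim of practical scalability.
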